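\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}

\title{A Fair and Truthful Mechanism with Unit Subsidies\\ for Goods of Unequal Public Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goko et al.\ showed that, for matroid rank valuations, a truthful mechanism can be envy-free and maximize utilitarian welfare while paying at most $1$ to each of $n$ agents and at most $n-1$ in total. Their theorem requires all useful goods to be worth the same. We remove this requirement. Each good $e$ has a public weight $w_e\in(0,1]$, and each agent has a private submodular valuation in which the marginal value of $e$ is always $0$ or $w_e$. As in their theorem, goods may be left unallocated. This class contains the matroid rank and the restricted additive valuations. We give a deterministic mechanism for it that is envy-free, utilitarian optimal and weakly group-strategyproof, with the same optimal subsidy bounds. For unit weights it can be implemented by the polynomial-time mechanism of Goko et al., which is therefore weakly group-strategyproof. For general weights, no mechanism with all these properties runs in polynomial time unless $\mathrm{P}=\mathrm{NP}$, even for four agents. Polynomial time becomes possible if the bounds are relaxed to $n-1$ per agent and $n(n-1)/2$ in total.
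\end{abstract}

\section{Introduction}
An agency distributes paid assignments among its interpreters. The fee for each assignment is posted, but only an interpreter knows which assignments she can handle. The agency wants as much work done as possible, and it can pay small bonuses so that nobody prefers a colleague's assignments and bonus to her own. How large must the bonuses be if the interpreters may misreport their abilities?

If all fees are equal, the answer is known. Goko, Igarashi, Kawase, Makino, Sumita, Tamura, Yokoi and Yokoo~\cite[Theorem~3.1]{Goko} considered \emph{matroidal} valuations, which are submodular with marginal values in $\{0,1\}$. Their \emph{subsidized egalitarian} (SE) mechanism is truthful, envy-free and utilitarian optimal, and it runs in polynomial time. It pays $0$ or $1$ to each of the $n$ agents and at most $n-1$ in total. A single good wanted by everyone shows that neither bound can be lowered.

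If the fees differ, the available guarantees are much weaker. For additive valuations over $m$ goods, each worth at most $1$, the VCG mechanism with an upfront payment gives up to $m$ to an agent~\cite[Section~4]{Goko}. One can also run the SE mechanism separately for each value of the fee. An agent may then receive the sum of all distinct fees, which is again of order $m$. For arbitrary additive valuations such a cost is unavoidable~\cite[Theorem~4.2]{Goko}. We show that it disappears when the agents agree on what each good is worth whenever it is useful.

\subsection{Our contributions}
Fix public weights $w_e\in(0,1]$. We call a valuation \emph{restricted submodular} if it is submodular and every marginal value of each good $e$ is $0$ or $w_e$. With unit weights, these are the matroidal valuations. The additive members of the class are the restricted additive valuations, which describe the interpreters above. As in \cite[Theorem~3.1]{Goko}, we allow goods to be left unallocated.

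Our main result, Theorem~\ref{thm:main}, is a deterministic mechanism for this class that is truthful, envy-free and utilitarian optimal, and that pays at most $1$ per agent and at most $n-1$ in total. It is also \emph{weakly group-strategyproof}: no coalition has a misreport that strictly benefits all of its members. For unit weights, the SE mechanism is an implementation of ours. Thus Theorem~\ref{thm:main} contains the theorem of Goko et al., strengthens its incentive guarantee, and extends its subsidy bounds to all weight vectors. To our knowledge, no subsidy bound independent of $m$ was known for deterministic, truthful, envy-free and utilitarian optimal mechanisms under restricted additive valuations.

The SE mechanism is defined through Lorenz dominating allocations, and its analysis exchanges goods of equal value. Unequal weights call for a different construction. We assign each agent a level by asking how well a group containing her can be served once everybody outside the group has been served optimally. We then find a single allocation that gives every agent a value between her level and her level plus $1$. Its existence follows from a process in which overloaded agents pass goods to others. The process need not converge, but a set of agents that stays trapped in it would certify a higher level.

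Our mechanism does not run in polynomial time for general weights. Section~\ref{sec:comp} shows that this is inherent: unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time mechanism has all the stated properties, even for four agents (Theorem~\ref{thm:hard}). We complement this with a polynomial-time mechanism that has the same incentive, fairness and efficiency properties and pays at most $n-1$ per agent (Theorem~\ref{thm:poly}). In Section~\ref{sec:beyond}, we observe that dropping either condition in the definition of our class forces a subsidy of order $m$.

\subsection{Related work}
Halpern and Shah~\cite{HS} initiated the study of worst-case subsidies for agents who receive several goods. Without incentive or welfare requirements, a subsidy of $1$ per agent suffices for additive goods~\cite{Brustle}, for additive goods and chores~\cite{LMS}, and for valuations with marginals in $\{0,1\}$~\cite{BKNS}. Recent bounds for more general valuations appear in \cite{DS,Log}. For restricted additive valuations, Kulkarni et al.~\cite{KMNP} give a welfare-maximizing online algorithm with total subsidy at most $n(n-1)/2$. These results take the valuations as given.

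Without money, Halpern et al.~\cite{HPPS} and Babaioff et al.~\cite{BEF} designed truthful, efficient and approximately envy-free mechanisms for binary additive and matroidal valuations, respectively. Barman and Verma~\cite{BV} proved that the latter mechanism is group-strategyproof. Li et al.~\cite{LLLT} studied truthful allocation of binary goods together with a fixed sum of money, under a relaxation of envy-freeness. Restricted additive valuations come from the Santa Claus problem~\cite{BS}. Botan et al.~\cite{Botan}, who call them cost utilities, examined whether maximin shares can be provided truthfully without money.

Several of our tools have precedents. Our levels are an integral counterpart of Fujishige's lexicographically optimal base~\cite{Fuj80}. That solution underlies the truthful egalitarian rules of Bogomolnaia and Moulin~\cite{BM} and Chen et al.~\cite{CLPP}, and our polynomial-time mechanism applies it to goods and money together. The passing process is in the spirit of chip-firing~\cite{BLS}. The cap on our levels resembles the scheduling bound of Shchepin and Vakhania~\cite{SV}, and the rounding in Section~\ref{sec:comp} is a form of pipage rounding~\cite{AS}.

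\section{Model}
Let $N=\{1,\dots,n\}$ be the set of agents and $M$ a set of $m$ goods. Each good $e$ has a weight $w_e\in(0,1]$ that is known to the mechanism. For a vector $x$ and a set $Q$, we write $x(Q)=\sum_{i\in Q}x_i$. We abbreviate $Q\cup\{i\}$ and $Q\setminus\{i\}$ to $Q+i$ and $Q-i$, and $\chi_i$ denotes the $i$th unit vector.

\subsubsection*{Valuation functions}
Agent $i$ has a private valuation $v_i\colon 2^M\to\mathbb{R}_+$ with $v_i(\emptyset)=0$. We use the following classes.
\begin{description}
\item[Restricted submodular:] $v_i$ is submodular, and $v_i(X+e)-v_i(X)\in\{0,w_e\}$ for all $X\subseteq M$ and $e\notin X$.
\item[Restricted additive:] the special case $v_i(X)=w(X\cap E_i)$ for some $E_i\subseteq M$.
\item[Matroidal:] the special case in which all weights are $1$. Then $v_i$ is a matroid rank function.
\end{description}
In computational statements, the weights are rational and valuations are accessed by value queries.

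\subsubsection*{Allocations}
An \emph{allocation} $A=(A_1,\dots,A_n)$ consists of disjoint subsets of $M$, which need not cover $M$. Its \emph{value vector} is $(v_i(A_i))_{i\in N}$. It is \emph{utilitarian optimal} if it maximizes $\sum_i v_i(A_i)$. A restricted submodular valuation satisfies $v_i(X)\le w(X)$ for all $X$, and we call $A$ \emph{clean} if $v_i(A_i)=w(A_i)$ for all $i$. An allocation is \emph{Lorenz dominating} if it maximizes the sum of the $k$ smallest values simultaneously for all $k\le n$.

\subsubsection*{Fairness with a subsidy}
An \emph{outcome} is a pair $(A,p)$ of an allocation and a subsidy vector $p\in\mathbb{R}^N_+$. It gives agent $i$ the utility $v_i(A_i)+p_i$. It is \emph{envy-free} if $v_i(A_i)+p_i\ge v_i(A_j)+p_j$ for all $i,j\in N$.

\subsubsection*{Mechanisms}
A \emph{mechanism} deterministically maps each profile of reported valuations in the class to an outcome. It is envy-free or utilitarian optimal if all its outcomes are so for the reported profile. A non-empty coalition $C\subseteq N$ can \emph{manipulate} at a profile $P$ if there is a profile $P'$, equal to $P$ outside $C$, such that every member of $C$, with her valuation in $P$, strictly prefers the outcome at $P'$ to the outcome at $P$. The mechanism is \emph{truthful} if no single agent can ever manipulate, and \emph{weakly group-strategyproof} if no coalition can.

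\subsubsection*{Base polytopes}
Let $h\colon2^N\to\mathbb{R}$ be submodular with $h(\emptyset)=0$. A vector $y\in\mathbb{R}^N$ is \emph{feasible} for $h$ if $y(Q)\le h(Q)$ for all $Q\subseteq N$. A set $Q$ is \emph{tight} for $y$ if equality holds. The \emph{base polytope} $B(h)$ consists of the feasible vectors for which $N$ is tight. If $y$ is feasible and $Q$ is tight for $y$, then every $D\subseteq N$ satisfies
\begin{equation}\label{eq:tight}
y(D\setminus Q)\le h(D\cup Q)-h(Q)\le h(D)-h(D\cap Q).
\end{equation}
We use the following standard facts~\cite{Fuj05,Sch}; the last is due to Fujishige~\cite{Fuj80}.
\begin{enumerate}[label=(B\arabic*)]
\item The tight sets of a feasible vector are closed under union and intersection. If $h$ and $x\in B(h)$ are integral and $i\ne j$, then $x-\chi_i+\chi_j\in B(h)$ if and only if no set that is tight for $x$ contains $j$ but not $i$.
\item If $h$ is integral, every feasible integer vector is coordinatewise at most some integer point of $B(h)$, and every set is tight for some integer point of $B(h)$.
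\item $B(h+h')=B(h)+B(h')$ for submodular $h,h'$, and $B(\alpha h)=\alpha B(h)$ for $\alpha>0$.
\item If $h$ is integral, a non-empty intersection of $B(h)$ with an integer box has integer vertices, and each of its edges is parallel to some $\chi_i-\chi_j$.
\item If $u$ is the point of $B(h)$ of minimum Euclidean norm, then all sets $\{i\mid u_i\le t\}$ and $\{i\mid u_i<t\}$ are tight for $u$. The point $u$ is computable in polynomial time from an oracle for $h$.
\end{enumerate}

\section{Restricted submodular valuations}\label{sec:main}
In this section and the next, all valuations are restricted submodular. Our main theorem is the following.

\begin{theorem}\label{thm:main}
For any public weights $w\in(0,1]^M$ and restricted submodular valuations, there is a mechanism that is weakly group-strategyproof (and hence truthful), utilitarian optimal and envy-free, and that pays each agent a subsidy in $[0,1]$ and at most $n-1$ in total. If all weights are $1$, then every subsidy is $0$ or $1$ and the mechanism can be implemented in polynomial time.
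\end{theorem}

A tempting approach is to divide the goods fractionally in an egalitarian way, round the result, and correct the rounding errors with money. It fails in the smallest case.

\begin{example}
There are two agents and one good of weight $1$. Suppose that subsidies are set so that each agent's utility, according to her report, is her fractional share plus $1$. Say agent $1$ receives the good when both claim it. If only agent $1$ wants the good, then agent $2$ is paid $1$ for the truth and $3/2$ for a false claim. The claim costs her nothing, because she never receives the share that she claimed.
\end{example}

We therefore define each agent's level by actual allocations. For $Q,R\subseteq N$, let
\[
f(Q)=\max_A\sum_{i\in Q}v_i(A_i)\qquad\text{and}\qquad g(R)=f(N)-f(N\setminus R).
\]
Let $\cL$ be the set of value vectors of clean utilitarian optimal allocations. Every $\ell\in\cL$ satisfies $\ell(R)\ge g(R)$. We say that $R$ is \emph{residual} for $\ell$ if $\ell(R)=g(R)$. This means that the agents outside $R$ jointly obtain as much as they could if $R$ were absent. Define
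\begin{align}
\gamma_i&=\max\Bigl\{\min_{j\in R}\ell_j \Bigm| \ell\in\cL,\ i\in R,\ R\text{ is residual for }\ell\Bigr\},\notag\\
\kappa&=\Bigl\langle\,\max_{\emptyset\ne S\subseteq N}\frac{g(S)-1}{|S|}\,\Bigr\rangle,\label{eq:kappa}
\end{align}
where $\langle a\rangle=\lfloor a\rfloor$ if all weights are $1$, and $\langle a\rangle=a$ otherwise. The \emph{level} of agent $i$ is $\lambda_i=\min\{\gamma_i,\kappa\}$. The cap $\kappa$ serves to bring the total subsidy down from $n$ to $n-1$. We call $\ell\in\cL$ \emph{admissible} if
\begin{enumerate}[label=(A\arabic*)]
\item $\ell_i\ge\lambda_i$ for every $i\in N$;
\item $\{i\mid\lambda_i\ge t\}$ is residual for $\ell$, for every real $t$;
\item $\ell_i\le\lambda_i+1$ for every $i\in N$.
\end{enumerate}

\begin{tcolorbox}[title=Residual Maximin (RM)]
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Compute the levels $\lambda$ for the reported profile.
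\item Choose any clean allocation $A$ whose value vector $\ell$ is admissible.
\item Pay $p_i=\lambda_i+1-\ell_i$ to each agent $i$.
\end{enumerate}
\end{tcolorbox}

Under truthful reports, agent $i$ has utility $\lambda_i+1$ whichever allocation is chosen. For instance, suppose that agents $1$ and $2$ both value three goods additively at their weights $1$, $0.6$ and $0.6$, and agent $3$ values nothing. Then $\gamma=(1,1,0)$ and $\kappa=0.6$. The vector $\ell=(1,1.2,0)$ is admissible and gives $p=(0.6,0.4,1)$.

Section~\ref{sec:structure} describes $\cL$, and Section~\ref{sec:exist} shows that Step~2 can always be carried out. We then prove envy-freeness and the incentive guarantee, and finally treat unit weights.

\subsection{Structure of utilitarian optimal allocations}\label{sec:structure}
Let $\omega_1,\dots,\omega_q$ be the distinct weights. The set $M_c$ of goods of weight $\omega_c$ is called \emph{class} $c$.

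\begin{lemma}\label{lem:decomp}
For every agent $i$, there are matroid rank functions $r_{ic}$ on $M_c$ such that $v_i(X)=\sum_c\omega_c\,r_{ic}(X\cap M_c)$ for all $X\subseteq M$.
\end{lemma}
\begin{proof}
Let $e,e'\notin X$ have different weights, and put $\delta=v_i(X+e)+v_i(X+e')-v_i(X)-v_i(X+e+e')$. This is the decrease in the marginal value of $e$ caused by adding $e'$, so $\delta\in\{0,w_e\}$. By symmetry $\delta\in\{0,w_{e'}\}$, and hence $\delta=0$. Thus the marginal value of a good depends only on goods of its own class, which gives $v_i(X)=\sum_c v_i(X\cap M_c)$. On $M_c$, the function $v_i/\omega_c$ is submodular with marginals in $\{0,1\}$, so it is a rank function.
\end{proof}

It follows that $f=\sum_c\omega_cf_c$, where $f_c(Q)$ is the largest total size of disjoint subsets of $M_c$, one independent for each $r_{ic}$ with $i\in Q$. The matroid union theorem~\cite[Chapter~42]{Sch} states that
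\begin{equation}\label{eq:union}
f_c(Q)=\min_{Y\subseteq M_c}\Bigl(|M_c\setminus Y|+\sum_{i\in Q}r_{ic}(Y)\Bigr),
\end{equation}
and optimal disjoint sets can be found in polynomial time. The function $f_c$ is integral and monotone. It is also submodular: if $Y$ and $Y'$ attain the minimum for $Q$ and $Q'$, use $Y\cap Y'$ for $Q\cup Q'$ and $Y\cup Y'$ for $Q\cap Q'$. Hence $f$ is submodular and $g$ is supermodular.

A \emph{state} is a tuple $x=(x^1,\dots,x^q)$ in which each $x^c$ is an integer point of $B(f_c)$. Its \emph{load vector} is $\sum_c\omega_cx^c$.

\begin{lemma}\label{lem:states}
The set $\cL$ is the set of load vectors of states. Given a state, a clean allocation with that value vector can be found in polynomial time. The value vector of any allocation is coordinatewise at most some member of $\cL$.
\end{lemma}
\begin{proof}
Let $x$ be a state. Each $x^c$ is non-negative because $f_c$ is monotone. Apply the matroid union theorem to the truncated rank functions $\min\{r_{ic},x^c_i\}$. The largest total size is $\min_Q(f_c(Q)+x^c(N\setminus Q))=x^c(N)$. So we obtain disjoint independent sets of sizes exactly $x^c_i$. Combining the classes gives a clean allocation whose value vector is the load vector of $x$ and whose welfare is $f(N)$.

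For any allocation $A$, the vector $(r_{ic}(A_i\cap M_c))_i$ is feasible for $f_c$. By (B2), the value vector of $A$ is at most some load vector. If $A$ is utilitarian optimal, the two vectors have the same sum and are equal.
\end{proof}

Note that $R$ is residual for the load vector of $x$ if and only if $N\setminus R$ is tight for every $x^c$. The next lemma combines two residual sets.

\begin{lemma}\label{lem:splice}
Let $R$ be residual for $\ell\in\cL$, and let $R'$ be residual for $\ell'\in\cL$. Then there is $\ell''\in\cL$ such that $\ell''=\ell$ on $R$, $\ell''\ge\ell'$ on $R'\setminus R$, and $R\cup R'$ is residual for $\ell''$.
\end{lemma}
\begin{proof}
Put $Q=N\setminus R$ and $Q'=N\setminus R'$. It suffices to work in one class $c$. Let $h=f_c$, and let $x,x'\in B(h)$ be the class-$c$ components of states with load vectors $\ell,\ell'$.

On $Q\cap Q'$, let $y$ be an integer point of the base polytope of $h$ restricted to $Q\cap Q'$. On $Q\setminus Q'=R'\setminus R$, let $y=x'$. For $D\subseteq Q$, inequality~\eqref{eq:tight} gives
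\[
y(D)\le h(D\cap Q')+x'(D\setminus Q')\le h(D).
\]
By (B2), we can increase $y$ to an integer point of the base polytope of $h$ restricted to $Q$. The set $Q\cap Q'$ stays tight. Finally, set $y=x$ on $R$. For $D\subseteq N$, inequality~\eqref{eq:tight} gives $y(D)\le h(D\cap Q)+x(D\setminus Q)\le h(D)$, and $y(N)=h(Q)+x(R)=h(N)$. Thus $y\in B(h)$ is the required component.
\end{proof}

We also need to know how an optimally served group values the bundles of the other agents.

\begin{lemma}\label{lem:outside}
Let $A$ be an allocation with $\sum_{k\in Q}v_k(A_k)=f(Q)$. Then $v_i(A_j)\le f(Q)-f(Q-i)$ for all $i\in Q$ and $j\notin Q$.
\end{lemma}
\begin{proof}
The agents in $Q$ attain $f_c(Q)$ in every class $c$. Let $Y$ attain the minimum in~\eqref{eq:union}. Then
\[
f_c(Q)=\sum_{k\in Q}r_{kc}(A_k\cap M_c)\le\sum_{k\in Q}\bigl(|A_k\cap(M_c\setminus Y)|+r_{kc}(Y)\bigr)\le f_c(Q).
\]
Equality in the last step means that the agents in $Q$ hold all of $M_c\setminus Y$. So $A_j\cap M_c\subseteq Y$. Using $Y$ in~\eqref{eq:union} for $Q-i$, we get $r_{ic}(A_j\cap M_c)\le r_{ic}(Y)\le f_c(Q)-f_c(Q-i)$. Multiply by $\omega_c$ and sum over $c$.
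\end{proof}

\subsection{Existence of an admissible allocation}\label{sec:exist}
We first meet conditions (A1) and (A2).

\begin{lemma}\label{lem:lower}
Some $\ell\in\cL$ satisfies {\rm(A1)} and {\rm(A2)}.
\end{lemma}
\begin{proof}
For each agent $i$, fix a pair $(R^i,\ell^i)$ attaining $\gamma_i$. The same pair shows that $\gamma_j\ge\gamma_i$ for all $j\in R^i$. Start with $R=\emptyset$ and any $\ell\in\cL$, and process the agents in non-increasing order of $\gamma_i$. To process $i$, apply Lemma~\ref{lem:splice} to $(R,\ell)$ and $(R^i,\ell^i)$, and replace $(R,\ell)$ by $(R\cup R^i,\ell'')$.

An agent $j$ who joins $R$ in this step has $\gamma_j=\gamma_i$, since all agents with larger $\gamma$ have already joined. Her coordinate becomes at least $\gamma_i$ and never changes again. Once all agents with $\gamma_i\ge t$ have been processed, $R$ equals $\{i\mid\gamma_i\ge t\}$ and is residual. This set stays residual, because its coordinates do not change. Finally, $\lambda\le\gamma$, and $\{i\mid\lambda_i\ge t\}$ is either $\{i\mid\gamma_i\ge t\}$ or empty.
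\end{proof}

The next lemma is the main step of the proof.

\begin{lemma}\label{lem:exist}
An admissible vector exists.
\end{lemma}
\begin{proof}
Consider the states whose load vectors $\ell$ satisfy (A1) and (A2). They form a finite set, which is non-empty by Lemma~\ref{lem:lower}. Call agent $i$ \emph{overloaded} in a state if $\ell_i>\lambda_i+1$. A \emph{move} selects an overloaded \emph{giver} $i$, a \emph{receiver} $j\ne i$ with $\lambda_j=\lambda_i$, and a class $c$ with $x^c-\chi_i+\chi_j\in B(f_c)$. It replaces $x^c$ by this vector. A move preserves (A1) because $\omega_c\le1$, and it preserves (A2) because the two agents have the same level.

The moves define a directed graph on these states. Let $\cK$ be a strongly connected component that no arc leaves. We show that nobody is overloaded in any state of $\cK$, which proves the lemma. Suppose instead that an agent of level $t$ is overloaded in some state of $\cK$. Partition $N$ into
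\begin{gather*}
L=\{i\mid\lambda_i<t\},\qquad U=\{i\mid\lambda_i>t\},\\
R=\{i\mid\lambda_i=t,\ i\text{ is overloaded in some state of }\cK\},\qquad Z=\{i\mid\lambda_i=t\}\setminus R,
\end{gather*}
and put $Q=L\cup Z$. By (A2), the sets $L$ and $Q\cup R$ are tight in every class of every state of $\cK$.

\smallskip\noindent\textbf{Claim 1.} \emph{In every state of $\cK$, every $i\in R$ has load greater than $t$.}

Every state of $\cK$ is reachable from one in which $i$ is overloaded. Her load decreases only when it exceeds $t+1$, and then by at most $1$. So it remains greater than $t$.

\smallskip\noindent\textbf{Claim 2.} \emph{No move from a state of $\cK$ has its receiver in $Z$.}

Such a move would lie on a directed cycle in $\cK$. Agents in $Z$ are never givers in $\cK$, so the receiver's load would strictly increase around the cycle.

\smallskip\noindent\textbf{Claim 3.} \emph{For every $x\in\cK$ and every class $c$, the set $Q$ is tight for $x^c$.}

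Let $D$ be the smallest set that contains $Q$ and is tight for $x^c$. It exists by (B1), and $D\subseteq Q\cup R$. Suppose that $D\cap R\ne\emptyset$. Take a shortest directed path, possibly of length zero, from $x$ to a state $y$ in which some $i\in D\cap R$ is overloaded. No giver on this path belongs to $D\cap R$.

We show by induction along the path that the class-$c$ total of every set $D'$ with $Q\subseteq D'\subseteq D$ stays constant; in particular, $D$ stays tight. Consider a move in class $c$. If its level is not $t$, then both agents lie in $L\subseteq D'$ or both lie in $U$, which is disjoint from $D'$. If its level is $t$, then the giver lies in $R\setminus D$. Since $D$ is tight before the move, the receiver also lies outside $D$. In each case the total of $D'$ is unchanged.

Consequently, $D$ is also the smallest set that contains $Q$ and is tight for $y^c$. Now $i$ is overloaded in $y$. By Claim~2 and (B1), for each $j\in Z$ some set that is tight for $y^c$ contains $j$ but not $i$. The union of these sets with $L$ is tight, contains $Q$, and avoids $i$. This contradicts $i\in D$. Hence $D=Q$, and Claim~3 holds.

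\smallskip
Take a state of $\cK$, with load vector $\ell$, in which some $i\in R$ is overloaded. By Claim~3, the set $T=R\cup U$ is residual for $\ell$. By Claim~1 and (A1), all loads in $T$ exceed $t$, so $\gamma_i>t$. Since $\ell_i>t+1$, we also have $g(T)=\ell(T)>t|T|+1$. If all weights are $1$, then $t$ and the loads are integers, and the same reasoning gives $g(T)\ge(t+1)|T|+1$. In both cases $\kappa>t$. Thus $\lambda_i>t$, a contradiction.
\end{proof}

The RM mechanism is therefore well defined, and it is utilitarian optimal by the definition of $\cL$.

\begin{lemma}\label{lem:budget}
The RM mechanism pays each agent a subsidy in $[0,1]$ and at most $n-1$ in total.
\end{lemma}
\begin{proof}
The first bound is (A1) and (A3). Let $S$ attain the maximum in~\eqref{eq:kappa}, so that $\kappa|S|\le g(S)-1$. Then
\[
p(S)\le(\kappa+1)|S|-\ell(S)\le(\kappa+1)|S|-g(S)\le|S|-1.
\]
The other agents receive at most $n-|S|$ together.
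\end{proof}

\subsection{Envy-freeness of the RM mechanism}
\begin{lemma}\label{lem:ef}
The RM mechanism is envy-free.
\end{lemma}
\begin{proof}
Let $(A,p)$ be the outcome and $\ell$ its value vector. We must show that $v_i(A_j)+p_j\le\lambda_i+1$ for all $i,j$.

\smallskip\noindent\textbf{Case 1: $\lambda_j\le\lambda_i$.} Since $A$ is clean, $v_i(A_j)+p_j\le w(A_j)+p_j=\lambda_j+1\le\lambda_i+1$.

\smallskip\noindent\textbf{Case 2: $\lambda_j>\lambda_i$.} Then $\lambda_i<\kappa$, so $\lambda_i=\gamma_i$. Let $U=\{k\mid\lambda_k>\lambda_i\}$ and $Q=N\setminus U$. By (A2), $U$ is residual for $\ell$. By (B2), $U+i$ is residual for some member of $\cL$. Lemma~\ref{lem:splice} gives $\ell''\in\cL$ that agrees with $\ell$ on $U$ and for which $U+i$ is residual. Hence
\[
\ell''_i=g(U+i)-g(U)=f(Q)-f(Q-i).
\]
By the definition of $\gamma_i$, some coordinate of $\ell''$ in $U+i$ is at most $\gamma_i$. The coordinates in $U$ exceed $\gamma_i$ by (A1), so $\ell''_i\le\gamma_i$. Lemma~\ref{lem:outside} now gives $v_i(A_j)\le\gamma_i=\lambda_i$, and $p_j\le1$ completes the proof.
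\end{proof}

\subsection{Truthfulness of the RM mechanism}
We treat coalitions directly. The idea is that the allocation obtained by a misreport also certifies a lower bound on the levels under the true profile.

\begin{lemma}\label{lem:gsp}
The RM mechanism is weakly group-strategyproof, however the choices in Step~2 are made.
\end{lemma}
\begin{proof}
Let $P=(v_1,\dots,v_n)$ be the true profile, and let $P'$ agree with $P$ outside a non-empty coalition $C$. Primed symbols refer to $P'$, and $(A',p')$ is the outcome at $P'$. Put
\[
a_j=v_j(A'_j)\qquad\text{and}\qquad d_j=\ell'_j-a_j .
\]
Since $\ell'_j=w(A'_j)$, we have $d_j\ge0$, and $d_j=0$ for $j\notin C$. The true utility of agent $j$ at $(A',p')$ is $\lambda'_j-d_j+1$. Let $\mu=\min_{j\in C}(\lambda'_j-d_j)$. It suffices to prove that $\gamma_j\ge\mu$ for all $j\in C$ and that $\kappa\ge\mu$. A member of $C$ attaining the minimum then has utility at least $\mu+1$ at $P$, so she does not gain.

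Let $R=\{j\mid\lambda'_j\ge\mu\}$, which contains $C$. By (A1),
\begin{equation}\label{eq:a}
a_j\ge\lambda'_j-d_j\ge\mu\qquad(j\in R).
\end{equation}
By (A2), $R$ is residual for $\ell'$ under $P'$. All agents outside $R$ report truthfully, so
\[
a(N\setminus R)=\ell'(N\setminus R)=f'(N\setminus R)=f(N\setminus R).
\]
Lemma~\ref{lem:states}, applied to $P$, gives $\ell\in\cL$ with $\ell\ge a$. The set $R$ is residual for $\ell$, and~\eqref{eq:a} shows that $\gamma_j\ge\mu$ for all $j\in R$.

Next, let $S$ attain the maximum in the definition of $\kappa'$, and put $T=S\cup R$. By supermodularity of $g'$,
\[
g'(T)\ge g'(S)+g'(R)-g'(S\cap R)\ge g'(S)+\ell'(R)-\ell'(S\cap R)\ge\kappa'|S|+1+\ell'(R\setminus S).
\]
Since $C\subseteq T$, we have $f(N\setminus T)=f'(N\setminus T)$ and $f(N)\ge a(N)=f'(N)-d(T)$. Therefore
\[
g(T)-1\ge g'(T)-1-d(T)\ge\sum_{j\in S}(\kappa'-d_j)+\sum_{j\in R\setminus S}a_j .
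\]
For $j\in C$ we have $\kappa'-d_j\ge\lambda'_j-d_j\ge\mu$. In particular $\kappa'\ge\mu$, so $\kappa'-d_j\ge\mu$ also holds for $j\notin C$. Together with~\eqref{eq:a}, this gives $g(T)-1\ge\mu|T|$. If all weights are $1$, then $\mu$ is an integer. Hence $\kappa\ge\mu$ in all cases.
\end{proof}

\subsection{Unit weights}
Suppose that all weights are $1$. Clean Lorenz dominating allocations then exist~\cite{BEF}. Let $\beta_i$ be the smallest size of agent $i$'s bundle among them. The SE mechanism picks any such allocation $A$, pays $1$ to agent $i$ if $|A_i|=\beta_i<\max_j|A_j|$, and pays her $0$ otherwise. It can be implemented in polynomial time~\cite[Lemma~3.8]{Goko}.

\begin{lemma}\label{lem:se}
If all weights are $1$, every outcome of the SE mechanism is a possible outcome of the RM mechanism.
\end{lemma}
\begin{proof}
Here $\cL$ is the set of integer points of $B(f)$. Let $\ell\in\cL$ be the value vector of a clean Lorenz dominating allocation, and let $D_j$ be the smallest set that contains $j$ and is tight for $\ell$. For $k\in D_j-j$, (B1) gives $\ell-\chi_k+\chi_j\in\cL$. Lorenz dominance therefore implies $\ell_k\le\ell_j+1$. If equality holds, the new vector is a permutation of $\ell$ and is also Lorenz dominating.

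We first show that $\gamma_i\le\ell_i$. Otherwise, some $R\ni i$ is residual for some $\ell'\in\cL$ with $\ell'_k\ge\ell_i+1$ for all $k\in R$. Then $\ell'(D_i\cap R)>\ell(D_i\cap R)$. However, \eqref{eq:tight} gives
\[
\ell'(D_i\cap R)\le f(D_i)-f(D_i\setminus R)\le\ell(D_i\cap R).
\]
As $\ell$ was an arbitrary Lorenz dominating vector, we conclude that $\gamma_i\le\beta_i$.

For an integer $t$, let $Q_t$ be the union of the sets $D_j$ with $\ell_j<t$. It is tight. If $i\notin Q_t$, the residual set $N\setminus Q_t$ shows that $\gamma_i\ge t$. If $i\in Q_t$, the first paragraph shows that $\ell_i\le t$ and $\beta_i<t$. Hence $\{i\mid\gamma_i\ge t\}=N\setminus Q_t$ is residual for $\ell$. Taking $t=\gamma_i+1$, we also obtain $\gamma_i=\beta_i$ and $\ell_i\le\beta_i+1$.

Let $\ell_{\max}=\max_j\ell_j$. Since $g(S)\le\ell_{\max}|S|$ for every $S$, we have $\kappa\le\ell_{\max}-1$. The residual set $S=N\setminus Q_{\ell_{\max}-1}$ has all loads at least $\ell_{\max}-1$ and contains an agent of load $\ell_{\max}$. So $g(S)-1\ge(\ell_{\max}-1)|S|$, and $\kappa=\ell_{\max}-1$. It follows that $\ell$ is admissible and that Step~3 pays $\min\{\beta_i+1,\ell_{\max}\}-\ell_i$, which is the SE subsidy.
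\end{proof}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:exist}--\ref{lem:se}. We also obtain a stronger guarantee for the original mechanism.

\begin{corollary}
For matroidal valuations, the SE mechanism is weakly group-strategyproof.
\end{corollary}

The word ``weakly'' is needed here. If neither of two agents wants the only good, the SE mechanism pays nothing. If agent $1$ claims the good, she loses nothing and agent $2$ is paid $1$.

\section{Polynomial-time mechanisms}\label{sec:comp}
We now regard the weights as part of the input.

\subsection{Hardness with unit subsidies}
\begin{theorem}\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time mechanism for restricted submodular valuations with arbitrary rational weights is weakly group-strategyproof, utilitarian optimal and envy-free with every subsidy in $[0,1]$, even for four agents.
\end{theorem}
\begin{proof}
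We use such a mechanism to decide \textsc{Partition}. Scale the given numbers to $\alpha_1,\dots,\alpha_r\in(0,1]$, and let their sum be $2\sigma$. Create a good $z$ of weight $1$ and, for each $k$, three goods $e_k,e'_k,e''_k$ of weight $\alpha_k$. Write $[\cdot]$ for the indicator of a condition, and define the profile $P$ by
\begin{align*}
v_1(X)=v_2(X)&=\sum_k\alpha_k\,[e_k\in X],\\
v_3(X)=v_4(X)&=[z\in X]+\sum_k\alpha_k\,[X\cap\{e'_k,e''_k\}\ne\emptyset].
\end{align*}
Let $(A,p)$ be the outcome at $P$. We claim that the numbers split into two parts of sum $\sigma$ if and only if $v_1(A_1)\ge\sigma$ and $v_2(A_2)\ge\sigma$. The ``if'' direction is immediate.

Conversely, let $(I_1,I_2)$ be such a split of the indices. Suppose that each agent $i\in\{1,2\}$ reports
\[
v'_i(X)=\sum_{k\in I_i}\alpha_k\,[X\cap\{e_k,e'_k,e''_k\}\ne\emptyset],
\]
and let $(A',p')$ be the outcome. All these valuations are restricted submodular. Welfare $w(M)$ is attainable under the new profile, so $A'$ is clean and allocates every good. For $k\in I_i$, only agent $i$ values $e_k$, so she receives it. Agents $3$ and $4$ must then receive one each of $e'_k$ and $e''_k$. One of them, say agent $3$, also receives $z$.

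Since $v_4(A'_3)=v_4(A'_4)+1$, envy-freeness gives $p'_4\ge1$. For $i\in\{1,2\}$ we have $v'_i(A'_4)=\sigma=v'_i(A'_i)$, so $p'_i\ge p'_4\ge1$. Thus both agents obtain true utility at least $\sigma+1$ from the misreport. By weak group-strategyproofness, one of them has utility at least $\sigma+1$ at $(A,p)$. They have the same true valuation, so envy-freeness gives both this utility. As $p_1,p_2\le1$, the claim follows.
\end{proof}

\subsection{A mechanism with subsidy independent of the number of goods}
More money removes the difficulty. Give each pair of agents one dollar to divide between them. Let $b(Q)=\sum_{k=1}^{|Q|}(n-k)$ be the number of pairs that meet $Q$. This is a sum of submodular functions, one for each pair. By (B3), $B(b)$ is the Minkowski sum of the segments $[\chi_i,\chi_j]$, so it is exactly the set of subsidy vectors obtainable in this way.

\begin{tcolorbox}[title=Pairwise Dollar (PD)]
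\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Compute the point $u$ of minimum Euclidean norm in $B(f+b)$.
\item Find $\ell\in\cL$ and $p\in B(b)$ with $\ell+p=u$.
\item Return a clean allocation with value vector $\ell$, together with the subsidies $p$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm:poly}
For restricted submodular valuations with arbitrary rational public weights in $(0,1]$, the PD mechanism runs in polynomial time and is weakly group-strategyproof, utilitarian optimal and envy-free. Each subsidy lies in $[0,n-1]$, and the total is exactly $n(n-1)/2$.
\end{theorem}

The key point is that the pairwise dollars absorb all rounding errors exactly.

\begin{lemma}\label{lem:round}
Given a rational $u\in B(f+b)$, one can find in polynomial time a state whose load vector $\ell$ satisfies $u-\ell\in B(b)$.
\end{lemma}
\begin{proof}
By (B3), we can write
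\[
u=\sum_c\omega_cy^c+\sum_{\{i,j\}}s^{ij},\qquad y^c\in B(f_c),\quad s^{ij}\in[\chi_i,\chi_j].
\]
Such a representation is found by the ellipsoid method, with submodular function minimization as the separation routine~\cite{GLS}. We make the vectors $y^c$ integral one at a time.

Fix $c$, write $y=y^c$, and fix the polytope $\Pi=\{x\in B(f_c)\mid\lfloor y\rfloor\le x\le\lceil y\rceil\}$. As long as $y$ is not integral, (B4) shows that the smallest face $F$ of $\Pi$ containing $y$ has an edge parallel to some $\chi_i-\chi_j$. Consider the closed intervals
\[
I=\{\theta\mid y+\theta(\chi_i-\chi_j)\in\Pi\},\qquad
J=\{\theta\mid s^{ij}-\omega_c\theta(\chi_i-\chi_j)\in[\chi_i,\chi_j]\}.
\]
The interval $I$ has $0$ in its interior and has length at most $1$. The interval $J$ contains $0$ and has length $1/\omega_c\ge1$. So $J$ contains an endpoint $\theta$ of $I$. Replace $y$ and $s^{ij}$ by the corresponding vectors. This preserves the representation of $u$ and moves $y$ to a proper face of $F$. After at most $n-1$ such steps, $y$ is integral.

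Any pair $i,j$ for which $0$ is interior to $I$ can be used, since $\chi_i-\chi_j$ is then parallel to $F$. The endpoints of $I$ are computed for all pairs by submodular function minimization. They are integer combinations of $1$ and the coordinates of $y$, so all numbers keep polynomial size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The running time follows from (B5) and Lemmas~\ref{lem:states} and~\ref{lem:round}. Utilitarian optimality and the subsidy bounds hold because $\ell\in\cL$ and $p\in B(b)$. Let $(A,p)$ be the outcome at the true profile, and write $h=f+b$.

For envy-freeness, fix agents $i$ and $j$. If $u_j\le u_i$, then $v_i(A_j)+p_j\le w(A_j)+p_j=u_j\le u_i$. Otherwise, $Q=\{k\mid u_k\le u_i\}$ contains $i$ but not $j$. By (B5), $u(Q)=h(Q)$, which forces $\ell(Q)=f(Q)$ and $p(Q)=b(Q)$. Lemma~\ref{lem:outside} gives $v_i(A_j)\le f(Q)-f(Q-i)\le\ell_i$. Moreover,
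\[
p_j\le b(Q+j)-b(Q)=n-|Q|-1<b(Q)-b(Q-i)\le p_i .
\]
Hence $i$ does not envy $j$.

Now let a non-empty coalition $C$ misreport, and use primes for the resulting quantities. The true utilities $y_j=v_j(A'_j)+p'_j$ form a feasible vector for $h$. They satisfy $y\le u'$, with equality outside $C$. Let $\mu=\min_{j\in C}y_j$ and $Q=\{j\mid u'_j<\mu\}$. Then $Q$ is disjoint from $C$, and $y_j\ge\mu$ for all $j\notin Q$. By (B5), $y(Q)=u'(Q)=f'(Q)+b(Q)=h(Q)$. The set $D=\{j\mid u_j<\mu\}$ is tight for $u$, so~\eqref{eq:tight} gives
\[
\mu\,|D\setminus Q|\le y(D\setminus Q)\le h(D)-h(D\cap Q)\le u(D\setminus Q).
\]
This is possible only if $D\subseteq Q$. Thus $u_j\ge\mu$ for all $j\in C$, and a member with $y_j=\mu$ does not gain.
\end{proof}

For two agents, the PD mechanism meets the subsidy bounds of Theorem~\ref{thm:main}. For any $n$, if agents may be charged, subtracting $(n-1)/2$ from every subsidy gives payments that sum to zero. This preserves envy-freeness and the incentive guarantee.

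\section{Beyond restricted submodular valuations}\label{sec:beyond}
Our class is defined by submodularity and by a condition on marginal values. Neither can simply be dropped, even if incentives are ignored. The two examples below are of the kind used to separate efficiency from approximate envy-freeness by Mackenzie and Suzuki~\cite{MS} and by Babaioff et al.~\cite{BEF}, respectively.

\begin{proposition}
In each of the following classes, there are two-agent instances in which every envy-free and utilitarian optimal outcome pays some agent $\Omega(m)$:
\begin{enumerate}[label={\rm(\alph*)}]
\item the submodular valuations in which $v_i(X)$ is the maximum weight of a subset of $X$ that is independent in agent $i$'s matroid, for common weights in $\{1/2,1\}$;
\item the valuations with all marginal values in $\{0,1\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take $k$ pairs, each consisting of a good of weight $1$ and a good of weight $1/2$. Agent $1$ can use one good from each pair, and agent $2$ can use exactly the heavy goods. The only optimal allocation gives the light goods to agent $1$ and the heavy goods to agent $2$. So $p_1\ge k/2$.

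(b) Partition $M$ into sets $E$ and $F$ of sizes $2k$ and $k$. Let $v_1(X)=\max\{|X\cap E|,|X\cap F|\}$ and $v_2(X)=|X\cap E|$. The only allocation of welfare $3k$ is $(F,E)$. So $p_1\ge k$.
\end{proof}

\section{Conclusion}
A subsidy of $1$ per agent reconciles truthfulness, envy-freeness and utilitarian optimality for all restricted submodular valuations with public weights, provided that goods may be left unallocated. The same subsidy also prevents misreports that strictly benefit a whole coalition.

Our hardness proof uses both a coalition and non-additive valuations. It leaves open whether unit subsidies are achievable in polynomial time when only individual truthfulness is required, or when valuations are restricted additive. We also do not know how far the per-agent bound $n-1$ in Theorem~\ref{thm:poly} can be lowered, or what subsidy is needed when every good must be allocated.

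\end{document}
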